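# On the range of constant stepsizes for split equality variational inclusion problems in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which constant stepsizes $t$ make the Halpern-type algorithm for the split equality variational inclusion problem converge when all three spaces are real $L_p$ spaces, $p\ge 2$. Let $L(x,y)=Ax-By$. The known sufficient condition is $t\|L\|^p<\sigma_p$, where $\sigma_p$ comes from Xu's inequality. We prove that $\sigma_p$ is not optimal for any $p>2$, and that there are two different regimes. For $2\le p\le 13/6$, the critical stepsize of every nonzero $L$ is exactly $2/\|L\|^p$, as in Hilbert spaces. For $p>\log_2 10$ this rule fails, already for finite dimensional feasibility problems. As $p\to\infty$, the best constant valid for all $L$ is asymptotic to $\sigma_p$ and to $e\sqrt{8p}\,2^{-p}$. We also deduce that, for rational $p>2$, the critical stepsize of a matrix is NP-hard to approximate.

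*Keywords:* Split equality problem, variational inclusion, critical stepsize, Bregman distance, operator norm, $L_p$ spaces.
*2010 MSC:* 47H05, 47J25, 65J22, 65K10

## 1. Introduction

Let $p\ge2$, $\frac1p+\frac1q=1$, and let $E_1,E_2,E_3$ be real $L_p$ spaces. The duality mapping of such a space is $Jx=|x|^{p-2}x$. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, and let $T_i:E_i\to2^{E_i^*}$, $i=1,2$, be maximal monotone. The Split Equality Variational Inclusion Problem (SEVIP) asks for a point of
$$\Gamma=\{(x,y):\ 0\in T_1x,\ 0\in T_2y,\ Ax=By\}.$$
The product $E=E_1\times E_2$, with norm $(\|x\|^p+\|y\|^p)^{1/p}$, is again an $L_p$ space. We write $L(x,y)=Ax-By$ and $T=T_1\times T_2$.

In this notation, the algorithm of Jolaoso, Ogbuisi and Mewomo [7] is
$$\begin{cases}w_n=(J+\lambda T)^{-1}\big(Jz_n-t_nL^*JLz_n\big),\\ z_{n+1}=J^{-1}\big(\alpha_nJ\bar z+(1-\alpha_n)Jw_n\big),\end{cases}\tag{1.1}$$
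where $\lambda>0$, the anchor $\bar z=(u,v)$ and $z_1$ are arbitrary, and
$$\alpha_n\in[0,1],\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty.\tag{1.2}$$
The appropriate limit is the Bregman projection $\Pi_\Gamma\bar z$. (The limit is written in [7] as a pair of separate projections, but that pair need not satisfy $Ax=By$.)

In Hilbert spaces, simultaneous iterations of this kind go back to Moudafi and Al-Shemas [9], and the classical range of constant stepsizes is $0<t<2/\|L\|^2$. In Banach spaces, the analysis of Schöpfer, Louis and Schuster [10, 11] makes each gradient step decrease the Bregman distance to the solutions. It leads to the condition
$$0<t<\Big(\frac{q}{C_q\|L\|^q}\Big)^{\frac1{q-1}},\tag{1.3}$$
where $C_q$ is the constant in Xu's inequality [14]; see for instance Shehu, Iyiola and Enyi [13]. With the best $C_q$, condition (1.3) reads $t\|L\|^p<\sigma_p$, where
$$\sigma_p=q^{p-1}c_p,\qquad c_p=\min_{0\le s\le1/2}\big[(1-s)^p-s^p+ps^{p-1}\big].\tag{1.4}$$
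For example, $\sigma_2=2$, $\sigma_3=\frac94(2-\sqrt2)$ and $\sigma_4=\frac{64}{81}$.

In [7], condition (1.3) is replaced by a self-adaptive rule. The reason given is part (i) of the following result.

**Theorem 1.1.** *Let $p>2$ be rational, let $\|M\|_p$ denote the $\ell_p\to\ell_p$ norm of a matrix, and suppose that $P\ne NP$.*

(i) [6] *For matrices with entries in $\{-1,0,1\}$, $\|M\|_p$ cannot be computed to relative accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the dimensions.*

(ii) [3] *For rational matrices, $\|M\|_p$ cannot be approximated within any constant factor in polynomial time.*

However, (1.3) is only a sufficient condition. This raises the following question.

> *Which constant stepsizes actually make (1.1) converge, and is their range determined by the operator norm?*

Sharp stepsize constants have been studied for other splitting methods (see, e.g., [12]). For (1.1) with $p>2$, we know of no convergence theorem for general $L$ and $T$ that improves the constant in (1.3). Nor do we know of an example of nonconvergence with $t\|L\|^p<2$.

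In this paper we provide both. We show that (1.3) can be enlarged for every $p>2$, and that the Hilbert space rule is exact for $p\le13/6$. That rule fails for $p>\log_210$, and (1.3) becomes asymptotically optimal as $p\to\infty$.

Our convergence proof allows the Bregman distance to increase and compensates with a potential that depends on two consecutive iterates. This is in the spirit of the dissipativity analysis of algorithms [8]. Cycles as certificates of nonconvergence, and their symmetrization by cyclic shifts, were used for the heavy-ball method in [5]. The descent lemma for relatively smooth functions [2] does not apply here: for $p>2$ there is in general no $K$ for which $K\|z\|^p-\|Lz\|^p$ is convex.

## 2. Preliminaries

For real $a,b$ put
$$j(a)=|a|^{p-2}a,\qquad d(a,b)=\tfrac1q|a|^p-j(a)b+\tfrac1p|b|^p.$$
The Bregman distance of an $L_p$ space is $D(z,w)=\int d(z,w)$. For a nonempty closed convex set $C$, the point $\Pi_Cz$ minimizes $D(z,\cdot)$ over $C$. It equals $(J+\lambda N_C)^{-1}Jz$, where $N_C$ is the normal cone. We use the identity
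$$D(z,w)+D(w,w')=D(z,w')+\langle Jz-Jw,\,w'-w\rangle\tag{2.1}$$
and the elementary inequalities
$$j(x+2h)-j(x)\ge2h^{p-1}\quad(h\ge0),\qquad d(x,x+2h)\ge\tfrac4p|h|^p\quad(h\in\mathbb R),\tag{2.2}$$
$$d(a,b)\ge\tfrac12|a|^{p-2}(b-a)^2,\qquad d(1,1-h)\le\tfrac{p-1}2h^2\quad(0\le h\le1).\tag{2.3}$$
In (2.2), the first left-hand side is smallest at $x=-h$, and the second inequality follows by integration. The inequalities (2.3) follow from the convexity of $s\mapsto s^{p/2}$ and from Taylor's formula.

The constant in the next lemma is known (see, e.g., [4]).

**Lemma 2.1.** *We have $D(z,w)\ge\frac{c_p}p\|z-w\|^p$, and $c_p$ is optimal. Moreover,*
$$\sigma_p\ge q^{p-1}\big(1+(2p-1)^{-1/(p-1)}\big)^{1-p}=(1+o(1))\,e\sqrt{8p}\,2^{-p}\qquad(p\to\infty).\tag{2.4}$$

**Proof.** By homogeneity, the optimal constant is the minimum over $s\in\mathbb R$ of
$$f(s)=p\,d(-s,1-s)=p(p-1)\int_0^1(1-\zeta)|\zeta-s|^{p-2}\,d\zeta.$$
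The integral shows that $f(s)\ge f(0)$ for $s\le0$ and $f(s)\ge f(1-s)$ for $s\ge\frac12$. Hence the minimum is $c_p$. On $[0,\frac12]$ we have $f(s)\ge(1-s)^p+(2p-1)s^p$, and Hölder's inequality gives (2.4). □

Xu's inequality in $L_q$ reads $\|f-g\|^q\le\|f\|^q-q\langle g,J^{-1}f\rangle+C_q\|g\|^q$. By Fenchel conjugation it is equivalent to $D(z,w)\ge\frac1pC_q^{1-p}\|z-w\|^p$. Thus the best $C_q$ satisfies $C_q^{1-p}=c_p$, which explains (1.4).

The remaining lemmas are the tools for the exact result. In the first one, the case of equal signs is a known refinement of Young's inequality [1].

**Lemma 2.2.** *Let $2\le p\le13/6$ and $m(a)=|a|^{p/2}\operatorname{sgn}a$. Then*
$$\tfrac{35}{78}\,(m(a)-m(b))^2\le d(a,b)\le\tfrac{43}{78}\,(m(a)-m(b))^2.$$

**Proof.** By continuity we may assume $p>2$ and $ab\ne0$. Put $\nu=1-\frac2p\in(0,\frac1{13}]$, $P=|m(a)|$ and $S=|m(b)|$. Then
$$d(a,b)=\tfrac{1+\nu}2P^2+\tfrac{1-\nu}2S^2-\operatorname{sgn}(ab)P^{1+\nu}S^{1-\nu}.$$
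If $ab>0$, the weighted arithmetic–geometric mean inequality gives
$$(1+\nu)PS-\nu S^2\le P^{1+\nu}S^{1-\nu}\le\nu P^2+(1-\nu)PS.$$
Hence $|d(a,b)-\frac12(P-S)^2|\le\frac\nu2(P-S)^2$.

If $ab<0$, normalize $P+S=1$ and let $\mu=\min(P,S)$. Then
$$\big|d(a,b)-\tfrac12\big|=\Big|\tfrac\nu2(P-S)+PS\big((P/S)^\nu-1\big)\Big|\le\tfrac\nu2+\mu^{1-\nu}-(1+\nu)\mu.$$
The function $\mu^{1-\nu}-(1+\nu)\mu$ is largest at $\mu_0=(\frac{1-\nu}{1+\nu})^{1/\nu}\le e^{-2}$. Its value there is $\nu\mu_0^{1-\nu}\le\nu e^{-24/13}<\nu/6$.

In both cases, $|d(a,b)-\frac12(m(a)-m(b))^2|\le\frac2{39}(m(a)-m(b))^2$. □

We now introduce the linear form
$$\Phi(x_-,x,x_+)=\tfrac37x_--\tfrac12x+\tfrac1{14}x_+$$
and the functions
$$U(x,x')=\tfrac12d(x,x')+2\big(\tfrac1p-\tfrac17\big)\Big|\frac{x'-x}2\Big|^p,\qquad W(r,r')=\tfrac{54}{73}d(r,-r')-\tfrac37|r|^p-\big(\tfrac1p-\tfrac1{14}\big)|r'|^p.$$

**Lemma 2.3.** *If $2\le p\le13/6$, then for all real $x_-,x,x_+$,*
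$$d(x,x_+)-2|\Phi(x_-,x,x_+)|^p\ge U(x,x_+)-U(x_-,x).$$

**Proof.** Write $x_+=x+2a$ and $x_-=x+2b$, so that $\Phi=\frac17a+\frac67b$. Put
$$G=d(x_-,x)+d(x,x_+),\qquad\Delta=\tfrac17|a|^p+\tfrac67|b|^p-\big|\tfrac17a+\tfrac67b\big|^p\ge0.$$
The assertion is equivalent to
$$G\ge\tfrac4p|a|^p+\tfrac4q|b|^p-4\Delta.\tag{2.5}$$
For $b=0$ this follows from (2.2). By homogeneity and a change of sign, we may therefore take $b=1$.

*Case 1: $a\ge1$.* At $a=1$ we have $G=2(j(x+2)-j(x))\ge4$. Also $\partial_aG=2(j(x+2a)-j(x))\ge4a^{p-1}$. Hence $G\ge\frac4pa^p+\frac4q$.

*Case 2: $a\le0$.* By (2.2), $G\ge\frac4p(|a|^p+1)$. The quantity $\Delta$ is nonincreasing in $a$ on $(-\infty,1]$, so
$$\Delta\ge\tfrac67-(\tfrac67)^p\ge\tfrac6{49}>\tfrac1{13}\ge\tfrac1q-\tfrac1p.$$
This gives (2.5).

*Case 3: $0<a<1$.* Put $h=1-a$, $y=x+2$ and $\varepsilon=p-2\le\frac16$. We have $\Delta=\frac p7d(1,1-h)-p\,d(1,1-\frac h7)$. By (2.3), the right-hand side of (2.5), minus $4a$, equals
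$$4\big(1-\tfrac p7\big)d(1,1-h)+4p\,d\big(1,1-\tfrac h7\big)\le2(p-1)\big(1-\tfrac{6p}{49}\big)h^2\le\tfrac{12}7h^2.$$
It therefore suffices to prove $G-4a\ge\frac74h^2$. By (2.1),
$$G-4a=d(y,y-2h)+2a(\omega(y)-2),\qquad\text{where }\ \omega(y)=j(y)+j(2-y)\ge2.$$
If $|y|\ge\frac12$, then (2.3) gives $d(y,y-2h)\ge2^{5/6}h^2>\frac74h^2$.

Suppose that $|y|<\frac12$. The function $\omega$ is nonincreasing on $(-\infty,1]$. By convexity in $\varepsilon$,
$$\omega(y)\ge(\tfrac12)^{1+\varepsilon}+(\tfrac32)^{1+\varepsilon}\ge2+\varepsilon\big(\tfrac12\ln\tfrac12+\tfrac32\ln\tfrac32\big)\ge2+\tfrac\varepsilon4.$$
Put $s=1/h$. Using (2.2) and $h^\varepsilon\ge1-\varepsilon\ln s$, we obtain
$$\frac{G-4a}{h^2}\ge\frac4p-\varepsilon\Big(2\ln s-\frac{s(s-1)}2\Big).$$
Since $\ln s\le\ln\frac32+\frac23s-1$, the last bracket is at most $2\ln\frac32-2+\frac{121}{72}<\frac12$. The quotient is thus at least $\frac{24}{13}-\frac1{12}>\frac74$. □

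**Lemma 2.4.** *If $2\le p\le13/6$, then for all real $r_-,r,r_+$,*
$$j(r)r_++|\Phi(r_-,r,r_+)|^p\ge W(r,r_+)-W(r_-,r).$$

**Proof.** Let the random variable $s$ take the values $-r_-,\,r,\,-r_+$ with probabilities $\frac37,\frac12,\frac1{14}$. Then $\mathbb Es=-\Phi(r_-,r,r_+)$. Choose $c$ with $m(c)=\mathbb E\,m(s)$. By Lemma 2.2,
$$\mathbb E|s|^p-|\mathbb Es|^p=p\,\mathbb E\,d(c,s)-p\,d(c,\mathbb Es)\le\tfrac{43}{78}\,p\operatorname{Var}m(s).$$
With $P=m(-r_-)-m(r)$ and $S=m(-r_+)-m(r)$, we have
$$\operatorname{Var}m(s)=\frac{48P^2+13S^2-12PS}{196}\le\frac{54P^2+19S^2}{196}.$$
Apply the lower bound of Lemma 2.2, and note that $\frac{43}{35}p\le\frac{559}{210}<\frac{196}{73}$. This gives
$$\tfrac37|r_-|^p+\tfrac12|r|^p+\tfrac1{14}|r_+|^p-|\Phi|^p\le\tfrac{54}{73}d(r_-,-r)+\tfrac{19}{73}d(r,-r_+).$$
Since $j(r)r_+=d(r,-r_+)-\frac1q|r|^p-\frac1p|r_+|^p$, this is the assertion. □

## 3. Main result

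Call $t>0$ *admissible* for $L\neq0$ if (1.1) with $t_n\equiv t$ converges strongly to $\Pi_\Gamma\bar z$ for all maximal monotone $T_1,T_2$ with $\Gamma\ne\emptyset$, all $\lambda,\bar z,z_1$, and all $\{\alpha_n\}$ satisfying (1.2). Define the *critical stepsize* and the *best constant* by
$$t^*(L)=\sup\{t_0\ge0:\text{ every }t\in(0,t_0)\text{ is admissible for }L\},\qquad\tau_p=\inf\ t^*(L)\|L\|^p.$$
The infimum runs over all real $L_p$ spaces $E_1,E_2,E_3$ and all $L\ne0$.

**Theorem 3.1.** *Let $p\ge2$.*

(a) *For every $L\ne0$, $\ t^*(L)\le2/\|L\|^p$. If $p>2$, then $\tau_p>\sigma_p$.*

(b) *If $p\le13/6$, then $t^*(L)=2/\|L\|^p$ for every $L\ne0$.*

(c) *If $p>\log_210$, then $\tau_p<2$.*

(d) *As $p\to\infty$, $\ \tau_p\sim\sigma_p\sim e\sqrt{8p}\,2^{-p}$.*

**Proof.** The proof has six steps. Replacing $(L,t)$ by $(L/\|L\|,t\|L\|^p)$ does not change (1.1). We may therefore assume $\|L\|=1$ whenever we prove convergence.

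**STEP 1: A convergence criterion.** Suppose that $\theta>0$ and $V:E\times E\to\mathbb R$ satisfy, for some constant $K$ and all $w_-,w,w_+\in E$,
$$D(w,w_+)+\theta\langle JLw,Lw_+\rangle\ge V(w,w_+)-V(w_-,w),\tag{3.1}$$
$$|V(w,w_+)|\le K\big(D(w,w_+)+\|Lw\|^p\big).\tag{3.2}$$
We show that every $t\in(0,\theta)$ is admissible. Below, $K$ denotes various constants independent of $n$.

Let $z^*=\Pi_\Gamma\bar z$ and put
$$\psi_n=D(w_n,z^*),\quad D_n=D(w_n,w_{n+1}),\quad r_n=Lw_n,\quad e_n=D_n+\|r_n\|^p,\quad V_n=V(w_{n-1},w_n).$$
By (3.2), $V(z^*,z^*)=0$. Adding (3.1) for the triples $(w_{n-1},w_n,z^*)$ and $(w_n,z^*,z^*)$ gives
$$\psi_n+V_n\ge0.\tag{3.3}$$

By Young's inequality and Lemma 2.1,
$$\langle Jr_n,r_{n+1}\rangle\ge\tfrac1p\|r_n\|^p-\tfrac1p\|r_{n+1}-r_n\|^p\ge\tfrac1p\|r_n\|^p-D_n/c_p.$$
Choose $\rho\in(0,t/\theta)$ so close to $t/\theta$ that $(t-\rho\theta)/c_p<1-\rho$. Add $t-\rho\theta$ times the last inequality to $\rho$ times (3.1). We obtain a constant $c>0$ such that
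$$D_n+t\langle Jr_n,r_{n+1}\rangle\ge\rho(V_{n+1}-V_n)+4c\,e_n.\tag{3.4}$$

By (1.1),
$$\zeta_n:=Jz_{n+1}-tL^*JLz_{n+1}-Jw_{n+1}\in\lambda Tw_{n+1}.$$
Monotonicity gives $\langle\zeta_n,w_{n+1}-z^*\rangle\ge0$. Substituting $Jz_{n+1}=\alpha_nJ\bar z+(1-\alpha_n)Jw_n$ and using (2.1) twice, we get
$$\psi_{n+1}\le(1-\alpha_n)(\psi_n-D_n)+\alpha_n\beta_n-t\langle JLz_{n+1},r_{n+1}\rangle,\tag{3.5}$$
where $\beta_n=D(\bar z,z^*)-D(\bar z,w_{n+1})\le D(\bar z,z^*)$.

Next we replace $Lz_{n+1}$ by $r_n$. From (2.2) and Lemma 2.1,
$$\|z_{n+1}-w_n\|^p\le K\|Jz_{n+1}-Jw_n\|^q\le K\alpha_n^q(1+\psi_n).\tag{3.6}$$
For each $\epsilon>0$, the mean value theorem and Young's inequality give a constant $K_\epsilon$ with
$$|j(a+h)-j(a)|\,|b|\le\epsilon(|a|^p+|b|^p)+K_\epsilon|h|^p.$$
Since $\|r_{n+1}\|^p\le Ke_n$, a small choice of $\epsilon$ yields
$$t\,|\langle JLz_{n+1}-Jr_n,r_{n+1}\rangle|\le c\,e_n+K\alpha_n^q(1+\psi_n).\tag{3.7}$$

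Put $\beta_n'=\beta_n+K\alpha_n^{q-1}$, with $K$ from (3.7). For large $n$ we have $\alpha_n\le c$ and $K\alpha_n^{q-1}\le\frac12$. Then (3.4), (3.5) and (3.7) give
$$\psi_{n+1}+\rho V_{n+1}\le\big(1-\tfrac{\alpha_n}2\big)\psi_n+\rho V_n-2c\,e_n+\alpha_n\beta_n'.$$
Set $\Theta_n=\psi_n+\rho V_n+c\,e_{n-1}$. By (3.3), $\Theta_n\ge(1-\rho)\psi_n\ge0$. Since $|V_n|\le Ke_{n-1}$, we have $\rho V_n\le(1-\frac{\alpha_n}2)(\rho V_n+c\,e_{n-1})$ for large $n$. Therefore, for large $n$,
$$\Theta_{n+1}\le\big(1-\tfrac{\alpha_n}2\big)\Theta_n-c\,e_n+\alpha_n\beta_n'.\tag{3.8}$$
As $\beta_n'$ is bounded above, $\{\Theta_n\}$ is bounded. Hence so are $\{w_n\}$ and $\{z_n\}$.

Fix $\epsilon>0$. We claim that $\alpha_n\beta_n'-c\,e_n\le\epsilon\alpha_n$ for all large $n$. If not, then along a subsequence $\beta_n'>\epsilon$ and $e_n\to0$. Along this subsequence, Lemma 2.1 and (3.6) give
$$z_{n+1}-w_{n+1}\to0,\qquad Lw_{n+1}\to0,\qquad\zeta_n\to0.$$
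By maximal monotonicity, its weak cluster points of $w_{n+1}$ lie in $\Gamma$. The function $D(\bar z,\cdot)$ is weakly lower semicontinuous and is minimized over $\Gamma$ at $z^*$. Thus $\limsup\beta_n'\le0$ along the subsequence, a contradiction.

Now (3.8) and (1.2) give $\limsup\Theta_n\le2\epsilon$. Hence $\psi_n\to0$, so $w_n\to z^*$, and $z_n\to z^*$ by (3.6).

**STEP 2: Proof of (a).** Suppose that $t\|L\|^p>2$. Choose $(x,y)$ with $t\|L(x,y)\|^p>2\|(x,y)\|^p$, and let $Y=\mathbb Rx\times\mathbb Ry$. Let $z_1$ maximize $\|Lz\|$ on the unit sphere of $Y$, and put $\mu=\|Lz_1\|^p$. Then $t\mu>2$, and the Lagrange condition gives $L^*JLz_1-\mu Jz_1\in Y^\perp$.

Take $T_1=N_{\mathbb Rx}$, $T_2=N_{\mathbb Ry}$, $\bar z=0$ and $\alpha_n=\frac1{n+1}$. Then $0\in\Gamma$, and by induction
$$Jz_n=\frac{(1-t\mu)^{n-1}}n\,Jz_1.$$
This sequence is unbounded, so $t$ is not admissible.

Now let $p>2$. For $\kappa\ge0$ put
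$$g_\kappa(r)=j(r)(1-r)+\kappa\big(|r-1|^p-|r|^p\big),\qquad M_\kappa=\sup_{r\in\mathbb R}g_\kappa(r)\ge g_\kappa(\tfrac12)>0.$$
The function $g_0$ attains its maximum $M_0=1/(pq^{p-1})$ only at $r=1/q>\frac12$. Fix $r_0\in(\frac12,\frac1q)$. On $[r_0,\infty)$, the coefficient of $\kappa$ is bounded above by a negative constant. On $(-\infty,r_0]$ we have $g_0\le g_0(r_0)<M_0$, and also $g_0(r)\le-|r|^p$ for $r\le0$. It follows that $M_\kappa<M_0$ for some small $\kappa>0$.

By homogeneity,
$$-j(r)r'+\kappa(|r'|^p-|r|^p)\le M_\kappa|r-r'|^p\qquad(r,r'\in\mathbb R).$$
Integrate this with $r=Lw$ and $r'=Lw_+$, where $\|L\|=1$, and use Lemma 2.1. We obtain (3.1) and (3.2) with
$$\theta=\frac{c_p}{pM_\kappa}>\sigma_p,\qquad V(w,w_+)=\theta\kappa\|Lw_+\|^p.$$
By Step 1, $\tau_p\ge\theta>\sigma_p$.

**STEP 3: Proof of (b).** Let $\|L\|=1$ and define
$$V(w,w_+)=\int U(w,w_+)+2\int W(Lw,Lw_+).$$
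Condition (3.2) follows from Lemma 2.1 and the bound $|W(r,r')|\le K(|r|^p+|r'|^p)$.

Put $\varphi=\Phi(w_-,w,w_+)\in E$. Since $\Phi$ is linear, $\Phi(Lw_-,Lw,Lw_+)=L\varphi$. Integrating Lemmas 2.3 and 2.4 gives
$$D(w,w_+)+2\langle JLw,Lw_+\rangle\ge V(w,w_+)-V(w_-,w)+2\big(\|\varphi\|^p-\|L\varphi\|^p\big).$$
The last term is nonnegative, so (3.1) holds with $\theta=2$. Steps 1 and 2 now give (b).

**STEP 4: A criterion for nonconvergence.** Let $a_1,\dots,a_N$, $N\ge2$, be distinct real numbers, with indices taken modulo $N$. For $b\in\mathbb R$ and $t>0$ put
$$\eta_{k+1}=j(a_k)-j(a_{k+1})-t\,j(a_k-b).$$
Suppose that
$$(\eta_k-\eta_l)(a_k-a_l)>0\quad(k\ne l),\qquad\sum_{k=1}^N\eta_k(a_k-b)>0.\tag{3.9}$$
We show that $\tau_p\le t$.

In $E_1=E_3=\ell_p^N$, let
$$X_k=(a_{k+1},\dots,a_{k+N}),\qquad H_k=(\eta_{k+1},\dots,\eta_{k+N}),\qquad\mathbf b=(b,\dots,b).$$
Let $C$ be the convex hull of $X_1,\dots,X_N,\mathbf b$. For $\varrho>0$ take
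$$A=I,\qquad E_2=\mathbb R,\qquad By=\varrho y\,\mathbf b,\qquad T_1=N_C,\qquad T_2=N_{\{1/\varrho\}}.$$
Then $\Gamma=\{(\mathbf b,1/\varrho)\}$.

The first condition in (3.9) and the strict rearrangement inequality give $\langle H_k,X_k-X_l\rangle>0$ for $l\ne k$. The second condition gives $\langle H_k,X_k-\mathbf b\rangle>0$. Thus $H_k$ is an interior point of $N_C(X_k)$. Moreover,
$$JX_k-tJ(X_k-\mathbf b)=JX_{k+1}+H_{k+1}.$$
Put $Z_k=(X_k,1/\varrho)$. By continuity, each $Z_k$ has a neighbourhood $O_k$ such that $z_n\in O_k$ implies $w_n=Z_{k+1}$.

Fix any anchor. If $\sup_n\alpha_n$ is small enough, then $w_n=Z_{k+1}$ implies $z_{n+1}\in O_{k+1}$. For every $z_1\in O_1$, the sequence $\{w_n\}$ is then periodic and nonconstant, while $z_{n+1}-w_n\to0$. Hence $t$ is not admissible, and $\tau_p\le t\|L\|^p$. Finally, $\|L\|\to1$ as $\varrho\to0$.

**STEP 5: Proof of (c).** Here $P:=2^{p-1}>5$. Take $(a_1,a_2,a_3)=(-2,-1,1)$, $b=-1$ and $t=2$. Then
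$$(\eta_1,\eta_2,\eta_3)=(1-P,\ 3-P,\ -2),\qquad\sum_k\eta_k(a_k-b)=P-5.$$
Thus (3.9) holds. The inequalities are strict, so they also hold for some $t<2$.

**STEP 6: Proof of (d).** Fix $\Lambda>1$ and let $t=\Lambda e\sqrt{8p}\,2^{-p}$. In view of (2.4), part (a) and Step 4, it suffices to satisfy (3.9) for all large $p$. We use a cycle consisting of one long jump and a slow return.

Put $\delta=\frac1{p-1}$, $M=\lfloor p^{1/3}\rfloor$, $N=M+2$, $b=-1+2\delta$, and
$$\xi_k=-\delta^2-(1-\delta^2)\Big(\frac{M+1-k}M\Big)^2\quad(1\le k\le N-1),\qquad\xi_N=\frac\delta2.$$
Let $a_k=j^{-1}(\xi_k)=|\xi_k|^\delta\operatorname{sgn}\xi_k$ and $s_k=a_k-b$. Then $a_1<\dots<a_N$, and
$$s_1=-2\delta,\qquad s_{N-1}-s_1=O(\delta\ln p),\qquad s_N=2+\delta\big(\ln\tfrac\delta2-2\big)+O(\delta^2\ln^2p).$$
Consequently $s_N^{p-1}\sim2^{p-1}e^{-1}\sqrt{\delta/2}$, and so $t\,j(s_N)\to\Lambda$. For large $p$ we also have $|s_k|\le1$ whenever $k<N$.

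With $h_k=\xi_k-\xi_{k-1}$ for $2\le k\le N$, it follows that
$$\eta_1=1-\Lambda+o(1),\qquad|\eta_k+h_k|\le t\quad(2\le k\le N).$$
For large $p$, the gaps satisfy $h_2\le2/M$ and $h_k-h_{k+1}\ge1/(2M^2)$ for $2\le k<N$. Since $t$ is exponentially small, $\eta_1<\eta_2<\dots<\eta_N$. This is the first condition in (3.9).

For the second condition, note that $h_N=\frac\delta2+\delta^2$. Hence
$$\eta_1s_1=2(\Lambda-1)\delta+o(\delta),\qquad\eta_Ns_N=-\delta+o(\delta).$$
The sum $\sum_{k=2}^{N-1}h_ks_k$ is a Riemann sum of the monotone function $1-2\delta-|\xi|^\delta$ on $[-1,-\delta^2]$. Its error is at most $\frac2M(s_{N-1}-s_1)=o(\delta)$. The integral equals
$$1-2\delta-\frac1{1+\delta}+O(\delta^2)=-\delta+O(\delta^2).$$
Since $Nt=o(\delta)$, we get $\sum_{k=2}^{N-1}\eta_ks_k=\delta+o(\delta)$. Altogether,
$$\sum_{k=1}^N\eta_ks_k=2(\Lambda-1)\delta+o(\delta),$$
which is positive for large $p$. □

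**Remark 3.2.** We have not determined the exact value of $\tau_p$ for a fixed $p>13/6$. In particular, the theorem only places the end of the initial interval on which $\tau_p=2$ between $13/6$ and $\log_210\approx3.32$. It makes no claim about the stepsize $t=t^*(L)$ itself.

## 4. Applications and Numerical Example

### 4.1. Applications

#### 4.1.1. Constrained Linear Equations

Let $A\neq0$, let $C\subset E_1$ be closed and convex, and let $\mathbf b\in A(C)$. The anchored projected Landweber iteration is
$$\begin{cases}u_n=\Pi_CJ^{-1}\big(Jx_n-tA^*J(Ax_n-\mathbf b)\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Ju_n\big).\end{cases}\tag{4.1}$$

**Corollary 4.1.** *If (1.2) holds and $0<t\|A\|^p<\tau_p$, then (4.1) converges strongly to the Bregman projection of $u$ onto $\{x\in C:Ax=\mathbf b\}$. For $2\le p\le13/6$, this covers all $0<t<2/\|A\|^p$.*

**Proof.** Take $T_1=N_C$, define $E_2$, $B$ and $T_2$ as in Step 4, and let $v=y_1=1/\varrho$. Then the second component of (1.1) is constant, and the first is (4.1). For small $\varrho$ we have $t\|L\|^p<\tau_p$. □

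The examples of Steps 5 and 6 have the form (4.1) with $A=I$. Hence both the failure of the Hilbert space rule and the asymptotic formula in (d) occur already for (4.1).

#### 4.1.2. Complexity of the Critical Stepsize

**Corollary 4.2.** *Let $p>2$ be rational and suppose that $P\ne NP$. Let $A$ be a nonzero rational matrix between $\ell_p$ spaces, and let $B=0$. Then $t^*(L)$ cannot be approximated within any constant factor in polynomial time. If also $p\le13/6$, then even for matrices with entries in $\{-1,0,1\}$ it cannot be computed to relative accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the dimensions.*

**Proof.** By Theorem 3.1, $\sigma_p\le t^*(L)\|A\|_p^p\le2$, with equality on the right when $p\le13/6$. Apply Theorem 1.1. □

Thus the difficulty that motivates [7] belongs to the critical stepsize itself, and not only to the estimate (1.3).

#### 4.1.3. The Self-Adaptive Stepsize

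Take the best constants in Xu's inequality and omit the small safety margin. When $Lz_n\ne0$, the upper endpoint of the stepsize interval in [7] is then
$$\bar t_n=\sigma_p\Big(\frac{\|Lz_n\|^p}{\|L^*JLz_n\|^q}\Big)^{p-1}\ge\frac{\sigma_p}{\|L\|^p}.$$

**Corollary 4.3.** *For every $\Lambda>1$ and all sufficiently large $p$, there is a finite dimensional SEVIP with $\Gamma\ne\emptyset$ and a nonconvergent run of (1.1)–(1.2) with constant stepsize $t<\Lambda\inf\{\bar t_n:Lz_n\neq0\}$.*

**Proof.** Apply Step 6 with a constant $\Lambda'\in(1,\Lambda)$, take $\varrho$ small in Step 4, and use (2.4). □

Hence the interval of [7] cannot be enlarged by a factor $\Lambda>1$ independent of $p$.

### 4.2. Numerical Example

The exponential restriction can be seen by hand in two dimensions. In (4.1), take $E_1=E_3=\ell_p^2$ with $p>2$, put $\delta=\frac1{p-1}$, and let
$$C=[-1,1]^2,\qquad A=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},\qquad\mathbf b=A\begin{pmatrix}-1\\-1\end{pmatrix}.$$
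Here $\|A\|=q$, the only solution is $(-1,-1)$, and $\Pi_C$ clips each coordinate to $[-1,1]$. At $x=(1,-1)$,
$$Jx-tA^*J(Ax-\mathbf b)=\Big(1-2^{p-1}t\,(1+\delta^p),\ \ -1+2^{p-1}t\,(\delta+\delta^{p-1})\Big).$$
If $2^{p-1}t\delta>2$, the first coordinate is below $-1$ and the second is above $1$. The projected step therefore sends a neighbourhood of $(1,-1)$ to $(-1,1)$ and, by symmetry, a neighbourhood of $(-1,1)$ to $(1,-1)$.

If $x_1$ is near one of these points and $\sup_n\alpha_n$ is small, then $\{u_n\}$ alternates between them whenever
$$t\|A\|^p>2^{2-p}\,p\,q^{p-1}.$$
For $p=10$, the right-hand side is $\frac{10}{256}(\frac{10}9)^9<0.101$. The iteration thus fails at $t=0.11/\|A\|^{10}$, which is less than six percent of the value given by the Hilbert space rule.
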